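\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\K}{\mathbb K}
\newcommand{\E}{\mathbb E}
\newcommand{\EE}{\mathbf E}
\newcommand{\PP}{\mathbf P}
\newcommand{\cB}{\mathcal B}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Spectral Approach]{Spectral Approach to Stable Phase Retrieval of Typical Signals by Parseval Continuous Frames}
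\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask when a Parseval continuous frame $F$ for a finite dimensional Hilbert space determines a standard Gaussian signal from the magnitudes of its coefficients, stably under arbitrary errors and uniformly in the dimension. For real frames we give a complete answer: this happens exactly when the graphs with weights $|\langle F(x),F(y)\rangle|^2$ are asymptotic expanders. If the spectral gap is $\gamma$, errors of size $\epsilon$ cause a mean reconstruction error of at most $C\epsilon^{c\gamma}$. The order of this exponent is optimal among bounds with an absolute constant $C$. For complex frames we prove dimension-free stability when $\gamma$ exceeds twice the norm of a second kernel operator by a fixed margin. No incoherence is assumed. Consequently, the high tensor powers of a Parseval frame in dimension at least two are uniformly stable in this sense if and only if the frame is not orthogonally partitionable and, in the complex case, not essentially real. The frame itself need not do phase retrieval.
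\end{abstract}

\maketitle

\section{Introduction}

Frames go back to Duffin and Schaeffer \cite{DS}, and frames indexed by measure spaces to Ali, Antoine and Gazeau \cite{AAG}. Balan, Casazza and Edidin \cite{BCE} asked when a frame does phase retrieval, that is, when the magnitudes of the coefficients determine every signal up to a unimodular factor. For real frames the answer is the complement property, and a quantitative form of it governs stability \cite{BCMN,BW}. In infinite dimensions the recovery is never uniformly stable \cite{CCD,AG}.

Farshchian, Kamyabi-Gol, Arabyani-Neyshaburi and Esmaeelzadeh \cite{FKAE} study these questions for continuous frames. Their results show how demanding it is to recover every signal. Near-Riesz bases fail to do so, and in infinite dimensions a small perturbation can destroy the property. Moreover, a tensor product does phase retrieval if and only if each factor does \cite[Theorem 5.2]{FKAE}; see also \cite{FO}. Even then stability is lost in high tensor powers, as pairs of the form $a^{\otimes k}\pm b^{\otimes k}$ show. These conclusions rest on specially chosen signals, and they leave open what happens to a typical one.

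Uniqueness for almost every signal was studied in \cite{BCE,FMNW,HRWX}. In particular, Fickus, Mixon, Nelson and Wang \cite{FMNW} characterized it for finite real frames. For tight frames their condition says that the frame does not split into two mutually orthogonal parts. This gives no error bound. Stability at an individual signal has been related to Cheeger constants in \cite{GR,CDDL}, and F\"uhr and Getter \cite{FG} obtained two-sided bounds of this kind in real reproducing kernel Hilbert spaces. Those constants depend on the signal and involve a minimum over sets chosen after the signal is known. Expander graphs were used to design particular frames in \cite{ABFM}.

Here we give criteria which involve the frame alone. Let $F$ be a Parseval continuous frame for a finite dimensional space. Let $\omega_F(\epsilon)$ be the mean, over a Gaussian signal $f$ with $\E\|f\|^2=1$, of the largest distance from $f$ to a signal whose magnitudes are within $\epsilon$ of those of $f$. Thus the signal is random, while the competing signal is arbitrary. Let $\gamma$ be the spectral gap of the random walk with weights $|\langle F(x),F(y)\rangle|^2$. For real frames we prove that
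\[
\omega_F(\epsilon)\le C\epsilon^{c\gamma}\qquad(0<\epsilon<1)
\]
with absolute constants. More generally, $\omega_F(\epsilon)\to0$ uniformly on a family of real frames if and only if the family is an asymptotic expander (Theorem \ref{char}). The frames may be coherent, and their redundancy may be close to one. Frames of small excess, the finite dimensional counterparts of near-Riesz bases, show that the order of the exponent is optimal when $C$ is absolute.

For complex frames expansion is still necessary, but it is not sufficient. We introduce a second number $\sigma$, the norm of the operator obtained by omitting the absolute value in the weights. If $\gamma>2\sigma$, we prove that
\[
\omega_F(\epsilon)\le C\exp\big(-c\sqrt{\log(1/\epsilon)}\big)\qquad(0<\epsilon<1),
\]
where the constants depend only on a positive lower bound for $\gamma-2\sigma$ (Theorem \ref{complex}). This is a sufficient condition only. The factor $2$ cannot be replaced by a number below $1$. We do not know the best factor, or whether a H\"older bound holds.

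Under tensor products the gap is the minimum of the gaps, and $\sigma$ is multiplicative. This leads to a complete answer for high tensor powers over both fields (Theorem \ref{tensor}). They are uniformly stable for typical signals unless the frame splits orthogonally or is a complex frame with a conjugation symmetry. So, in contrast with \cite[Theorem 5.2]{FKAE}, tensor products can create recovery which the factors lack. All our results concern stability; no efficient algorithm is claimed.

The remainder has four parts. Section 2 fixes the notation and proves an information inequality, which controls ambiguities that depend on the signal. Section 3 treats real frames, including perturbations and frames of small excess. Section 4 treats complex frames, and Section 5 treats tensor products.

\section{Continuous Frames}

In this section we define the quantities to be compared. Throughout, $H$ is a Hilbert space of finite dimension $n$ over $\K=\R$ or $\C$, with inner product linear in the first variable. We put $\beta=\dim_\R\K$ and $d=\beta n$, and write $H_\R$ for $H$ with the inner product $\re\langle\cdot,\cdot\rangle$. All frames are Parseval continuous frames: $F:X\to H$ is measurable and
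\[
\int_X|\langle h,F(x)\rangle|^2\,d\mu(x)=\|h\|^2\qquad(h\in H).
\]
After discarding the zeros of $F$, put
\[
u(x)=\frac{F(x)}{\|F(x)\|},\qquad d\nu=\frac{\|F\|^2}{n}\,d\mu,\qquad h(x)=\sqrt n\,\langle h,u(x)\rangle .
\]
Then $\nu$ is a probability measure, and we have identified $H$ isometrically with a subspace of $L^2(\nu)$. Single bars denote the pointwise modulus. The $L^2(\mu)$ distance between $|\langle f,F\rangle|$ and $|\langle g,F\rangle|$ equals $\||f|-|g|\|$. We write $\dist(f,g)=\min_{|\lambda|=1}\|f-\lambda g\|$, where $\lambda\in\K$.

A \emph{Gaussian signal} is a random vector $f\in H$ with density proportional to $e^{-d\|h\|^2/2}$. For each $x$, the value $f(x)$ is a standard real or complex Gaussian variable, with $\E|f(x)|^2=1$. The symbols $\EE$ and $\PP$ include an additional average over an independent point $x$ with law $\nu$.

\begin{definition}
For $\epsilon\ge0$ put
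\[
\omega_F(f,\epsilon)=\max\{\dist(f,g): g\in H,\ \||f|-|g|\|\le\epsilon\},\qquad
\omega_F(\epsilon)=\E\,\omega_F(f,\epsilon),
\]
where the mean is over a Gaussian signal. A family of frames, in arbitrary finite dimensions, is \emph{uniformly stable on average} if $\sup_F\omega_F(\epsilon)\to0$ as $\epsilon\to0$.
\end{definition}

The maximum is over a compact set and is at most $2\|f\|+\epsilon$. By measurable selection, a maximizer $g$ can be taken to be a Borel function of $f$. The equality $\omega_F(0)=0$ means that $F$ does \emph{almost everywhere phase retrieval}.

\begin{remark}
Bounds for the mean also hold with high probability. The set where $\omega_F(f,2\epsilon)\le2\omega_F(2\epsilon)$ has probability at least $1/2$. Gaussian concentration, applied to its $\epsilon$-neighborhood, gives $\omega_F(f,\epsilon)\le2\omega_F(2\epsilon)+\epsilon$ with probability at least $1-e^{-d\epsilon^2/2}$.
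\end{remark}

We now attach two operators to the frame.

\begin{definition}
Define $\cB$ and $\cC$ on $L^2(\nu)$ by
\begin{align*}
\cB\phi(x)&=n\int|\langle u(y),u(x)\rangle|^2\phi(y)\,d\nu(y),\\
\cC\phi(x)&=n\int\langle u(y),u(x)\rangle^2\phi(y)\,d\nu(y).
\end{align*}
Put $\gamma(F)=1-\|\cB|_{1^\perp}\|$ and $\sigma(F)=\|\cC\|$. The \emph{boundary} of a measurable set $S\subseteq X$ is $\partial(S)=\langle\cB1_S,1_{S^c}\rangle$.
\end{definition}

Both operators are positive and of finite rank, since their kernels are Gram kernels of $uu^*$ and $u\otimes u$. Since $\cB1=1$, both are contractions. The operator $\cB$ is the Berezin transform, whose gap is studied in \cite{IKPS}. For a unit norm frame it has the same nonzero spectrum as the linear extension of $ff^*\mapsto R(f)$, where $R(f)$ is the operator in \cite[Theorem 3.6(e)]{FKAE}. We have
\begin{equation}\label{dirichlet}
\langle(I-\cB)\phi,\phi\rangle=\frac n2\iint|\langle u(x),u(y)\rangle|^2|\phi(x)-\phi(y)|^2\,d\nu\,d\nu .
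\end{equation}
For $\phi=1_S$ this is $\partial(S)$, and hence
\begin{equation}\label{boundary}
\partial(S)\ge\gamma(F)\nu(S)\nu(S^c),\qquad|\partial(S)-\partial(S')|\le\nu(S\triangle S').
\end{equation}

We call $F$ \emph{orthogonally partitionable} if $\partial(S)=0$ for some $S$ with $0<\nu(S)<1$. A complex frame is \emph{essentially real} if, in some orthonormal basis, almost every $F(x)$ is a scalar multiple of a real vector. The next lemma relates these notions to the two spectral quantities.

\begin{lemma}\label{degenerate}
The following hold.
\begin{itemize}
\item[(a)] $\gamma(F)=0$ if and only if $F$ is orthogonally partitionable.
\item[(b)] If $\K=\C$, $\gamma(F)>0$ and $\sigma(F)=1$, then $F$ is essentially real.
\end{itemize}
\end{lemma}

\begin{proof}
(a) If $\gamma(F)=0$, then \eqref{dirichlet} vanishes for a nonconstant real $\phi$. A nontrivial set $\{\phi>a\}$ then has zero boundary. The converse follows from \eqref{boundary}.

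(b) Choose a unit vector $\phi$ with $\langle\cC\phi,\phi\rangle=1$. Since $\langle\cC\phi,\phi\rangle\le\langle\cB|\phi|,|\phi|\rangle\le1$, equality holds throughout. Thus $|\phi|=1$, and $v=\sqrt\phi\,u$ satisfies $\langle v(y),v(x)\rangle^2\ge0$ almost everywhere. So the inner product is real on the real span of the essential range of $v$. An orthonormal basis of that span is the required basis of $H$.
\end{proof}

For a set $S$ and a unimodular function $\theta$, define a positive operator $M=M_{S,\theta}$ on $H_\R$ by the quadratic form $h\mapsto\int_S(\re\bar\theta h)^2d\nu$. Traces and determinants will be taken over $\R$. Then $\tr M=n\nu(S)$, and the identity $2(\re z)^2=|z|^2+\re z^2$ gives
\begin{equation}\label{trace}
\begin{aligned}
\tr M^2&=n\big(\nu(S)-\partial(S)\big)&&(\K=\R),\\
\tr M^2&\le\tfrac n2\big(\nu(S)-\partial(S)+\sigma(F)\nu(S)\big)&&(\K=\C).
\end{aligned}
\end{equation}

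\subsection{An information inequality}

Suppose that $f$ and $f-b$ have nearly the same magnitudes. Then $b$ reveals information about $f$. On the other hand, a vector $b$ with small support carries little information. We now make this comparison precise.

We write $D$ for relative entropy and $I(\cdot\,;\cdot)$ for mutual information. Let $N(z,t^2)$ be the law of $z+t\zeta$, where $\zeta$ is a standard Gaussian variable in $\K$. If $r\ge t$ and a probability measure $Q$ satisfies $Q\ge pN(0,r^2)$, then direct computation gives
\begin{equation}\label{KL}
D\big(N(z,t^2)\,\|\,Q\big)\le\log\frac1p+\beta\log\frac rt+\frac{\beta|z|^2}{2r^2}.
\end{equation}
We also use the formula of Guo, Shamai and Verd\'u \cite{GSV}. If $V\in\R^m$ is square integrable and $G$ is an independent standard Gaussian vector, then
\begin{equation}\label{IMMSE}
I(V;\sqrt a\,V+G)=\frac12\int_0^a\E\big\|V-\E[V\mid\sqrt s\,V+G]\big\|^2ds .
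\end{equation}
The first half of the following proof gives an entropic Brascamp--Lieb inequality; compare \cite{CC}. The method is that of \cite{VG}.

\begin{lemma}\label{info}
Let $f,\xi$ be independent Gaussian signals, let $b=b(f)\in H$ be square integrable, and put $Y=b+t\xi$ with $t>0$. For $y\in H$, let $\Psi_y$ be a nonnegative polynomial of degree at most two on $H_\R$, depending measurably on $y$. Let $G_y$ be the symmetric operator of its quadratic part. Then for every probability measure $Q$ on $\K$,
\[
\frac1{2n}\E\log\det(I+G_Y)\le\frac\beta2\,\E\Psi_Y(f)+\EE\,D\big(N(b(x),t^2)\,\|\,Q\big).
\]
\end{lemma}

\begin{proof}
Put $Y_s=\sqrt s\,b+\xi$. The Parseval identity, and the fact that conditioning on less increases the mean square error, give
\[
\E\|b-\E[b\mid Y_s]\|^2\le\int\E\big|b(x)-\E[b(x)\mid Y_s(x)]\big|^2d\nu(x).
\]
Integrate over $0\le s\le t^{-2}$, and apply \eqref{IMMSE} to $\sqrt d\,b$ and to $\sqrt\beta\,b(x)$. Together with data processing this yields
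\[
I(f;Y)\le I(b;Y)\le n\int I\big(b(x);Y(x)\big)\,d\nu(x)\le n\,\EE\,D\big(N(b(x),t^2)\,\|\,Q\big).
\]
The last step holds because, for fixed $x$, the mean relative entropy is smallest when $Q$ is the law of $Y(x)$.

Let $\Gamma$ be the law of $f$. Completing the square and using $\Psi_y\ge0$, we find
\[
\int e^{-d\Psi_y/2}\,d\Gamma\le\det(I+G_y)^{-1/2}.
\]
Apply the variational inequality $D(P\|\Gamma)\ge-\int\varphi\,dP-\log\int e^{-\varphi}d\Gamma$ to the conditional law of $f$ given $Y$, with $\varphi=d\Psi_Y/2$. Taking means gives
\[
I(f;Y)\ge\frac12\E\log\det(I+G_Y)-\frac d2\,\E\Psi_Y(f).
\]
The two bounds for $I(f;Y)$ prove the lemma.
\end{proof}

\section{Phase Retrieval in Real Hilbert Spaces}

In this section $C$ denotes an absolute constant. We first show, over both fields, that a set with small boundary makes typical signals unstable. The construction is the familiar change of sign across a bottleneck; compare \cite{FG}.

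\begin{proposition}\label{necessary}
Let $\K=\R$ or $\C$. If $0<\alpha\le\nu(S)\le1-\alpha$ and $\partial(S)\le\alpha/2$, then
\[
\omega_F\big(4\sqrt{\partial(S)}\big)\ge\sqrt\alpha/20 .
\]
\end{proposition}

\begin{proof}
Let $b$ be the orthogonal projection of $1_Sf$ onto $H$, and put $a=f-b$ and $g=a-b$. Since $b=n\int_S\langle f,u\rangle u\,d\nu$, we have $\E\|b\|^2=\nu(S)-\partial(S)\ge\alpha/2$. In the same way $\E\|a\|^2\ge\alpha/2$. The function $f-2\cdot1_Sf$ has modulus $|f|$, so
\[
\E\||f|-|g|\|^2\le4\,\E\|1_Sf-b\|^2=4\partial(S).
\]
As $\langle a,b\rangle$ is real, $\dist(f,g)=2\min(\|a\|,\|b\|)$.

A centered Gaussian vector $Z$ with $\E\|Z\|^2=1$ satisfies $\E e^{-25\|Z\|^2}\le51^{-1/2}$. So $\|Z\|^2\le1/50$ has probability at most $(e/51)^{1/2}<1/4$. Apply this to $a$ and $b$, and apply Markov's inequality to the error. With probability at least $1/4$ we have both $\dist(f,g)\ge\sqrt\alpha/5$ and $\||f|-|g|\|\le4\sqrt{\partial(S)}$.
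\end{proof}

The next theorem says that real frames have no other obstruction.

\begin{theorem}\label{real}
Let $F$ be a Parseval continuous frame for a finite dimensional real Hilbert space. Suppose that $0<\gamma\le1$, $\eta\ge0$, and
\begin{equation}\label{expansion}
\partial(S)\ge\gamma\big(\nu(S)\nu(S^c)-\eta\big)\qquad\text{for all measurable }S.
\end{equation}
Then
\[
\omega_F(\epsilon)\le C\big(\epsilon^{\gamma/448}+\eta^{1/4}\big)\qquad(0<\epsilon<1).
\]
In particular, every such frame satisfies $\omega_F(\epsilon)\le C\epsilon^{\gamma(F)/448}$.
\end{theorem}

\begin{proof}
Define $s,\tau,t\in(0,1)$ and $L$ by
\[
\tau=s^{\gamma/28},\qquad t=s\tau,\qquad\epsilon=t^3,\qquad L=\log(1/s).
\]
Since $\epsilon\ge s^4$, we have $\tau\le\epsilon^{\gamma/112}$. We may assume $\tau\le1/e$, because $\omega_F(\epsilon)\le3$ in any case.

Let $g=g(f)$ attain $\omega_F(f,\epsilon)$. Replacing $g$ by $-g$ where necessary, we arrange that the random set $S=\{x:f(x)g(x)<0\}$ has measure at most $1/2$. Then
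\[
b:=\frac{f-g}2=1_Sf+\delta,\qquad|\delta|=\tfrac12\big||f|-|g|\big|,\qquad\|\delta\|\le\epsilon .
\]
Put $\alpha=\E\nu(S)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{alpha}
\omega_F(\epsilon)\le2\,\E\|b\|\le2(3\alpha)^{1/4}+2\epsilon .
\end{equation}
To bound $\alpha$ we apply Lemma \ref{info} with
\[
\Psi_y(h)=s^{-2}\int_{\{|y|>\sqrt t\}}(h-y)^2d\nu,\qquad Q=(1-\tau)N(0,t^2)+\tau N(0,1).
\]

Write $Y=1_Sf+\zeta$, where $\zeta=\delta+t\xi$, and put $S'=\{|Y|>\sqrt t\}$. We have $\EE\zeta^2\le2t^2$. Markov's inequality for $\delta^2$ and for $\xi^8$ gives $\PP(|\zeta|>\sqrt t)\le Ct^4$. On $S$ we have $|f-Y|=|\zeta|$, and on $S'\setminus S$ we have $|\zeta|>\sqrt t$. Hence
\begin{equation}\label{r1}
\E\Psi_Y(f)\le2s^{-2}\,\EE\big(\zeta^2+f^21_{\{|\zeta|>\sqrt t\}}\big)\le Cs^{-2}t^2=C\tau^2 .
\end{equation}
Also $S\triangle S'\subseteq\{|\zeta|>\sqrt t\}\cup\{|f|\le2\sqrt t\}$, so $\E\nu(S\triangle S')\le C\sqrt t$.

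Next, $G_Y=s^{-2}M_{S',1}$ and $0\le M_{S',1}\le I$. For $0<m\le1$ put $p=2m-m^2$. Concavity of the logarithm gives
\[
\log\Big(1+\frac m{s^2}\Big)\ge\log\Big(1-p+p\,\frac m{ps^2}\Big)\ge p\log\frac m{ps^2}\ge2(2m-m^2)L-2m .
\]
Summing over the eigenvalues and using \eqref{trace}, we obtain
\[
\frac1{2n}\log\det(I+G_Y)\ge\big(\nu(S')+\partial(S')\big)L-\nu(S').
\]
Since $\sqrt t\,(1+L)\le C\tau$, it follows from \eqref{boundary} that
\begin{equation}\label{r2}
\frac1{2n}\E\log\det(I+G_Y)\ge\big(\alpha+\E\,\partial(S)\big)L-\alpha-C\tau .
\end{equation}

Finally we use \eqref{KL}. Off $S$, the first part of $Q$ bounds the relative entropy by $2\tau+\delta^2/(2t^2)$. On $S$, the second part bounds it by $L+2\log(1/\tau)+f^2+\delta^2$. Since $f^2\le4\log(1/\tau)+4\tau e^{f^2/4}$, we get
\begin{equation}\label{r3}
\EE\,D\big(N(b(x),t^2)\,\|\,Q\big)\le\alpha L+6\alpha\log(1/\tau)+C\tau .
\end{equation}

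When \eqref{r1}, \eqref{r2} and \eqref{r3} are inserted in Lemma \ref{info}, the terms $\alpha L$ cancel. What remains is
\[
L\,\E\,\partial(S)\le7\alpha\log(1/\tau)+C\tau .
\]
By \eqref{expansion}, the left side is at least
\[
\gamma L(\alpha/2-\eta)=(14\alpha-28\eta)\log(1/\tau).
\]
Therefore $\alpha\le4\eta+C\tau$, and \eqref{alpha} gives the result. The last assertion follows from \eqref{boundary}.
\end{proof}

Combining the two results gives the characterization.

\begin{theorem}\label{char}
For a family $\mathcal F$ of Parseval continuous frames for finite dimensional real Hilbert spaces, the following are equivalent.
\begin{itemize}
\item[(a)] $\mathcal F$ is uniformly stable on average.
\item[(b)] $\mathcal F$ is an asymptotic expander. That is, for every $\alpha\in(0,1/2]$ there is $c_\alpha>0$ such that $\partial(S)\ge c_\alpha$ whenever $F\in\mathcal F$ and $\alpha\le\nu(S)\le1-\alpha$.
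\end{itemize}
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$ If (b) fails for some $\alpha$, then Proposition \ref{necessary} gives $\sup_F\omega_F(\epsilon)\ge\sqrt\alpha/20$ for every $\epsilon>0$.

$(b)\Rightarrow(a)$ Condition \eqref{expansion} holds with $\gamma=\min(c_\alpha,1)$ and $\eta=\alpha$. Hence $\limsup_{\epsilon\to0}\sup_F\omega_F(\epsilon)\le C\alpha^{1/4}$, and $\alpha$ is arbitrary.
\end{proof}

In infinite dimensions, phase retrieval can be destroyed by an arbitrarily small $L^2$ perturbation of the frame; see \cite{CCD} and \cite[Theorem 3.8]{FKAE}. Approximate recovery of typical signals tolerates perturbations whose size grows with the dimension.

\begin{corollary}
Let $F$ and $F'$ be Parseval continuous frames for $\R^n$ with respect to $(X,\mu)$. Suppose that $\gamma=\gamma(F)>0$ and $\int\|F-F'\|^2d\mu\le\delta^2n$. Then
\[
\omega_{F'}(\epsilon)\le C\big(\epsilon^{\gamma/448}+(\delta/\gamma)^{1/4}\big)\qquad(0<\epsilon<1).
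\]
\end{corollary}

\begin{proof}
Let $T,T'$ be the analysis operators. Put $M=T^*1_ST$ and $M'=T'^*1_ST'$. Then $\|M-M'\|_{HS}\le2\|T-T'\|_{HS}\le2\delta\sqrt n$. We have $n\nu(S)=\tr M$ and $n\partial(S)=\tr(M-M^2)$, and $\|I-M-M'\|\le1$. So $\nu(S)$ and $\partial(S)$ each change by at most $2\delta$ when $F$ is replaced by $F'$. Thus $F'$ satisfies \eqref{expansion} with $\eta=4\delta/\gamma$.
\end{proof}

We next give a quantitative counterpart, for typical signals, of the failure of near-Riesz bases in \cite[Corollary 3.7]{FKAE}.

\begin{proposition}\label{excess}
Let $F$ be a Parseval frame of $N=n+m$ vectors in $\R^n$, where $1\le m\le n/128$. Then $\omega_F(e^{-n/(16m)})>2^{-11}$.
\end{proposition}

\begin{proof}
Put $\epsilon=e^{-n/(16m)}<2^{-9}$, and suppose $\omega_F(\epsilon)\le2^{-11}$. Embed $H$ in $\R^N$ by $f_i=\langle f,F(i)\rangle$. Since $\sum_i(1-\|F(i)\|^2)=m$, all but $2m$ coordinates of a Gaussian signal have variance at least $1/(2n)$. So the expected number of indices with $|f_i|\le2^{-7}n^{-1/2}$ is at most $2m+N/64\le N/32$.

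Let $\mathcal G$ be the set of $f$ which have at most $N/8$ such indices and satisfy $\omega_F(f,\epsilon)\le2^{-9}$. It has probability at least $1/2$. Hence the set
\[
\mathcal T=\{f+\zeta:f\in\mathcal G,\ \zeta\in H^\perp,\ \|\zeta\|\le\epsilon/2\}
\]
has measure at least $\frac12(\epsilon/4)^m$ for the Gaussian measure on $\R^N$ with covariance $I/n$.

Let $U$ change the signs of between $N/4$ and $3N/4$ coordinates. For $f\in\mathcal G$ we have $\|f\pm Uf\|>2^{-8}$. If $U(f+\zeta)=f'+\zeta'$ for two points of $\mathcal T$, then $\|Uf-f'\|\le\epsilon$. This gives $\||f|-|f'|\|\le\epsilon$ and $\dist(f,f')>2^{-9}$, which is impossible. So $U\mathcal T\cap\mathcal T=\emptyset$.

By Hoeffding's inequality and a greedy choice, there are at least $\frac12e^{N/8}$ sign patterns with mutual Hamming distances in $[N/4,3N/4]$. The corresponding images of $\mathcal T$ are disjoint and have equal measure. Therefore
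\[
1\ge\tfrac14e^{N/8}(\epsilon/4)^m\ge e^{n/16}16^{-m}>1,
\]
a contradiction.
\end{proof}

\begin{remark}
The regular simplex in $\R^n$ has $m=1$ and $\gamma=1/n$. For $n\ge128$ it therefore satisfies $\omega_F(e^{-1/(16\gamma)})>2^{-11}$. So, as long as $C$ is absolute, the exponent in Theorem \ref{real} cannot be replaced by a function $\theta(\gamma)$ with $\theta(\gamma)/\gamma\to\infty$ as $\gamma\to0$.
\end{remark}

\section{Phase Retrieval in Complex Hilbert Spaces}

Throughout this section $\K=\C$, $\gamma=\gamma(F)$ and $\sigma=\sigma(F)$. In the two lemmas we assume
\begin{equation}\label{gap}
\gamma-2\sigma\ge16\kappa>0 .
\end{equation}
The constants $C,c>0$, and the meaning of ``small'', depend only on $\kappa$.

A complex ambiguity need not be a change of sign, so we distinguish two cases. Either $g$ is close to one unimodular multiple of $f$ on nearly half of $X$, or it is not. The first lemma handles the former case, by applying the information inequality at many scales.

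\begin{lemma}\label{sparse}
Let $\rho$ be small and $\epsilon\le\rho^4$. Suppose that a Borel map $f\mapsto b\in H$ satisfies
\[
\||f|-|f-b|\|\le\epsilon,\qquad\nu(|b|>\rho)\le\tfrac12+\kappa
\]
for all $f$. Then $\E\|b\|\le C\exp(-c\sqrt{\log(1/\rho)})$.
\end{lemma}

\begin{proof}
Put $\delta=\big||f|-|f-b|\big|$, so that $|b|\le2|f|+\delta$. For $0<r<1$ define
\[
\Lambda(r)=\EE\log_+\frac{\min(|b|,1)}r=\int_r^1\PP(|b|>q)\,\frac{dq}q .
\]
We claim that, for small $\tau$ and $\rho\le r\le\tau^2$,
\begin{equation}\label{growth}
(1+\kappa)\Lambda(r)\le\Lambda(\tau^5r)+C\tau .
\end{equation}
Put $s=\tau r$ and $t=\tau^2r$. Then $\epsilon\le t^2$. We apply Lemma \ref{info} with
\begin{gather*}
\Psi_y(h)=s^{-2}\int\Big(\frac{|h|^2-|h-y|^2}{2(1+|y|)}\Big)^2d\nu,\\
Q=(1-\tau)N(0,t^2)+\tau(1-e^{-\kappa})\sum_{j\ge0}e^{-\kappa j}N(0,e^{2j}t^2).
\end{gather*}
The numerator in $\Psi_y$ is affine in $h$. Thus $G_y=s^{-2}A_y$, where $A_y$ has the quadratic form $\int(\re\bar yh)^2(1+|y|)^{-2}d\nu$.

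First, $\Delta=\big||f|-|f-Y|\big|$ is at most $|Y|$ and at most $\delta+t|\xi|$. Hence
\[
\frac{\big||f|^2-|f-Y|^2\big|}{2(1+|Y|)}\le\Delta+|f|\min(\Delta,1)\le\delta+t|\xi|+|f|\big(\sqrt\delta+t|\xi|\big).
\]
Since $\EE|f|^2\delta\le\sqrt2\,\epsilon$, it follows that
\begin{equation}\label{c1}
\E\Psi_Y(f)\le Cs^{-2}(t^2+\epsilon)\le C\tau^2 .
\end{equation}

Second, we have the identity
\[
\frac12\log\det(I+G_Y)=\int_r^\infty\tr\big[A_Y(\tau^2q^2+A_Y)^{-1}\big]\frac{dq}q .
\]
For $r\le q\le1$ let $S_q=\{|b|>q,\ t|\xi|\le q/2\}$. On this set $|Y|/(1+|Y|)\ge q/3$. So $A_Y\ge q^2M/9$, where $M=M_{S_q,\theta}$ and $\theta$ is the phase of $Y$. Using monotonicity of eigenvalues, the inequality $1/z\ge4(1-z)$ for $z>0$, and \eqref{trace}, we obtain
\begin{align*}
\tr\big[A_Y(\tau^2q^2+A_Y)^{-1}\big]&\ge\tr\big[M(9\tau^2+M)^{-1}\big]\\
&\ge4\tr\big(M-M^2-9\tau^2M\big)\\
&\ge2n\big((1-\sigma-18\tau^2)\nu(S_q)+\partial(S_q)\big)\\
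&\ge2n(1+7\kappa-18\tau^2)\nu(S_q).
\end{align*}
The last step uses \eqref{gap} and $\partial(S_q)\ge\gamma(\frac12-\kappa)\nu(S_q)$. Since $\xi$ is independent of $b$, we have $\E\nu(S_q)\ge(1-4\tau^4)\PP(|b|>q)$. Thus, for small $\tau$,
\begin{equation}\label{c2}
\frac1{2n}\E\log\det(I+G_Y)\ge2(1+6\kappa)\Lambda(r).
\end{equation}

Third, we use \eqref{KL}. If $|z|\le\tau t$, the first part of $Q$ gives $D(N(z,t^2)\|Q)\le3\tau$. Otherwise the term $j=\lceil\log_+(|z|/t)\rceil$ gives, for small $\tau$,
\[
D\big(N(z,t^2)\,\|\,Q\big)\le(2+\kappa)j+1+\log\frac1{\tau(1-e^{-\kappa})}\le(2+\kappa)\log\frac{|z|}{\tau^2t}.
\]
Moreover,
\[
\log_+\frac{|z|}{\tau^2t}\le\log_+\frac{\min(|z|,1)}{\tau^5r}+\tau|z| .
\]
As $\EE|b|\le3$, we conclude that
\begin{equation}\label{c3}
\EE\,D\big(N(b(x),t^2)\,\|\,Q\big)\le(2+\kappa)\Lambda(\tau^5r)+C\tau .
\end{equation}
Lemma \ref{info} with \eqref{c1}, \eqref{c2} and \eqref{c3} proves \eqref{growth}.

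Now put $\ell=\frac1{10}\sqrt{\kappa\log(1/\rho)}$, $\tau=e^{-\ell}$ and $J=\lceil4\ell/\kappa\rceil$. For small $\rho$ we have $\tau^{2+5J}\ge\rho$ and $(1+\kappa)^{-J}\le\tau^2$. Applying \eqref{growth} $J$ times gives
\[
\PP(|b|>\tau)\le\Lambda(\tau^2)\le\tau^2\log(1/\rho)+C\tau/\kappa\le C\tau .
\]
Therefore
\[
\E\|b\|^2\le\tau^2+8\,\EE|f|^21_{\{|b|>\tau\}}+2\epsilon^2\le C\sqrt\tau ,
\]
as required.
\end{proof}

In the remaining case, we show that the linearization of $|f|^2=|g|^2$ imposes noticeably more than $d$ conditions on the pair $(f,g)$. Comparing linearizations at two solutions is a standard idea in generic rigidity \cite{Co}. To bring in the spectral gap, we center the relative phase by a M\"obius map, as in Hersch's argument \cite{He}.

We need three facts from convex geometry \cite{Sch}. Let $V_m\le(2\pi e/m)^{m/2}$ be the volume of the unit ball of $\R^m$.
\begin{itemize}
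\item[1.] The convex body in $\R^m$ with support function $\zeta\mapsto\int|\langle\zeta,v\rangle|\,d\nu$ has volume $\frac{2^m}{m!}\int|\det(v(x_1),\dots,v(x_m))|\,d\nu^m$.
\item[2.] A symmetric convex body $Z\subset\R^m$ and its polar satisfy the Blaschke--Santal\'o inequality $\vol Z\cdot\vol Z^\circ\le V_m^2$.
\item[3.] Among parallel sections of a symmetric convex body, the central one has the largest volume.
\end{itemize}

\begin{lemma}\label{spread}
There is $A=A(\kappa)\ge4$ with the following property. Let $\rho$ be small and $\epsilon=\rho^A$. Outside an event of probability at most $3\rho$, a Gaussian signal $f$ admits no $g\in H$ such that
\begin{equation}\label{spreadpair}
\||f|-|g|\|\le\epsilon\quad\text{and}\quad\nu(|f-\lambda g|>\rho)>\tfrac12+\kappa\ \text{ for all }|\lambda|=1 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\cZ\subset H\oplus H$ be the set of pairs which satisfy \eqref{spreadpair} together with
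\[
\|f\|\le1/\rho,\qquad\nu(|f|\le\rho)\le\rho .
\]
By Markov's inequality, these two conditions fail with probability at most $\rho^2+\rho$. It suffices to cover the first projection of $\cZ$ by a set of probability at most $\rho$. In Steps 1--4 we fix $(f,g)\in\cZ$. Write $f=|f|\theta$ and $g=|g|\theta\phi$ with unimodular $\theta,\phi$, and put $X_0=\{|f|>\rho\}$.

\emph{Step 1: centering the phase.} For $|\lambda|=1$ we have
\[
|f-\bar\lambda g|\le|f||\lambda-\phi|+\big||f|-|g|\big| .
\]
The set where $|f|>\rho^{-2}$ or $\big||f|-|g|\big|>\rho/2$ has measure at most $\kappa/2$. So \eqref{spreadpair} gives $\nu(|\phi-\lambda|>\rho^4)\ge(1+\kappa)/2$.

For $|z|<1$ put $\psi_z=(\phi-z)/(1-\bar z\phi)$, which is a unimodular function. If $z=(1-\rho^5)\lambda$ and $|\phi-\lambda|>\rho^4$, then
\[
|\psi_z+\lambda|=\frac{\rho^5|\phi+\lambda|}{|\lambda-(1-\rho^5)\phi|}\le4\rho .
\]
Hence $\re(\bar\lambda\int\psi_z\,d\nu)\le4\rho-\kappa<0$. The continuous vector field $z\mapsto\int\psi_z\,d\nu$ thus points inward on the circle $|z|=1-\rho^5$, and so it has a zero $z$ inside. Fix this $z$ and write $\psi=\psi_z$.

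\emph{Step 2: linearization.} Let $\epsilon\le r^2\le1$, and let $(f+h,g+k)\in\cZ$ with $\|(h,k)\|\le r$. For each pair in $\cZ$, the squared moduli differ by at most $3\epsilon/\rho$ in $L^1(\nu)$. Subtracting, and using $\|g-f\phi\|\le\epsilon$, we get
\[
\int|f|\,\big|\re\bar\theta(h-\bar\phi k)\big|\,d\nu\le3\epsilon/\rho+r^2/2+\epsilon r\le5r^2/\rho .
\]
Define $\zeta=(h_1,k_1)$ by $h=h_1+\bar zk_1$ and $k=zh_1+k_1$. This change of variables is self-adjoint, with eigenvalues $1\pm|z|\in[\rho^5,2]$. It gives
\[
h-\bar\phi k=(1-z\bar\phi)(h_1-\bar\psi k_1).
\]
Let $w$ be the phase of $\theta(1-\bar z\phi)$, and consider the unit vectors
\[
v(x)=2^{-1/2}w(x)\big(u(x),-\psi(x)u(x)\big)\in H\oplus H .
\]
Then $\re\bar\theta(h-\bar\phi k)=|1-\bar z\phi|\sqrt d\,\re\langle\zeta,v\rangle$. With $R=\rho^{-8}$, it follows that $\zeta$ lies in the symmetric convex body
\[
K=\Big\{\zeta:\|\zeta\|\le Rr,\ \ \sqrt d\int_{X_0}|\re\langle\zeta,v\rangle|\,d\nu\le Rr^2\Big\}.
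\]
Since $\sqrt d\int|\re\langle\zeta,v\rangle|\,d\nu\le\sqrt2\|\zeta\|$, the body $K$ contains the ball of radius $r^2$ about the origin.

\emph{Step 3: the rank.} Let $M$ be the operator on $(H\oplus H)_\R$ with quadratic form $n\int_{X_0}(\re\langle\zeta,v\rangle)^2d\nu$. Then $\tr M\ge n(1-\rho)$. We have
\[
\langle v(y),v(x)\rangle=\tfrac12\,w(y)\overline{w(x)}\big(1+\psi(y)\overline{\psi(x)}\big)\langle u(y),u(x)\rangle .
\]
Write $[\varphi]=\langle\cC\varphi,\varphi\rangle$. Since $\int\psi\,d\nu=0$,
\begin{align*}
\tr M^2&\le n^2\iint\big(\re\langle v(y),v(x)\rangle\big)^2d\nu\,d\nu\\
&=\frac n2\Big(\frac{1+\langle\cB\psi,\psi\rangle}2+\frac{[w^2]+2[w^2\psi]+[w^2\psi^2]}4\Big)\\
&\le\frac n2\Big(1-\frac\gamma2+\sigma\Big)\le\frac n2(1-8\kappa).
\end{align*}
Let $W$ be the span of the eigenvectors of $M$ with eigenvalues greater than $\rho$, and let $m=\dim W$. Sum the inequality $1_{\{a>\rho\}}\ge4a-4a^2-4\rho$ over the $4n$ eigenvalues. This gives
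\[
m\ge2n(1+8\kappa-10\rho)\ge(1+4\kappa)d .
\]

\emph{Step 4: local covering.} Let $Z\subset W$ have support function $\int_{X_0}|\re\langle\zeta,v\rangle|\,d\nu$. The projections of the $v(x)$ onto $W$ have norm at most one, so their determinants satisfy $|\det|\ge\det^2$. Fact 1 and the Cauchy--Binet formula give
\[
\vol Z\ge2^m\det(M|_W/n)\ge(2\rho/n)^m .
\]
Now $K\cap W\subseteq Rr^2d^{-1/2}Z^\circ$. By Fact 2 and $m\ge d$, its volume is at most $V_m(2Rr^2/\rho)^m$. Fact 3 and the inequality $V_mV_{2d-m}\le2^dV_{2d}$ then yield
\[
\vol K\le V_{2d-m}(Rr)^{2d-m}\,V_m(2Rr^2/\rho)^m\le2^dV_{2d}(2R/\rho)^{2d}r^{2d+m}.
\]
Consider an $r^2$-separated subset of $\cZ$ within distance $r$ of $(f,g)$. It gives an $r^2/2$-separated subset of $K$, and hence disjoint open balls of radius $r^2/4$ inside $2K$. Its cardinality is therefore at most
\begin{equation}\label{local}
(23R/\rho)^{2d}r^{m-2d}\le\rho^{-20d}r^{-(1-4\kappa)d}.
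\end{equation}

\emph{Step 5: iteration.} Let $\mathcal N(r)$ be the least number of closed balls of radius $r$, centered in $\cZ$, which cover $\cZ$. By \eqref{local},
\[
\mathcal N(r^2)\le\rho^{-20d}r^{-(1-4\kappa)d}\mathcal N(r)\qquad(\epsilon\le r^2\le1).
\]
Let $J$ be the least integer with $2^{1-J}\le\kappa$, and put $r_j=\epsilon^{2^{-j}}$. As $\cZ$ lies in the ball of radius $3/\rho$,
\[
\mathcal N(r_J)\le\big(7/(\rho r_J)\big)^{2d}\le\rho^{-20d}\epsilon^{-\kappa d}.
\]
Since $r_1\cdots r_J\ge\epsilon$, iteration gives
\[
\mathcal N(\epsilon)\le\rho^{-20(J+1)d}\epsilon^{-(1-3\kappa)d}.
\]
A ball of radius $\epsilon$ in $H$ has Gaussian probability at most $(\sqrt e\,\epsilon)^d$. So the first projection of $\cZ$ lies in a set of probability at most
\[
\big(\sqrt e\,\rho^{-20(J+1)}\epsilon^{3\kappa}\big)^d .
\]
For $A=7(J+2)/\kappa$, this is at most $\rho$.
\end{proof}

The two lemmas give the complex theorem.

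\begin{theorem}\label{complex}
For every $\kappa>0$ there are $C,c>0$ with the following property. If $F$ is a Parseval continuous frame for a finite dimensional complex Hilbert space and $\gamma(F)-2\sigma(F)\ge16\kappa$, then
\[
\omega_F(\epsilon)\le C\exp\big(-c\sqrt{\log(1/\epsilon)}\big)\qquad(0<\epsilon<1).
\]
In particular, $F$ does almost everywhere phase retrieval.
\end{theorem}

\begin{proof}
We may assume that $\epsilon$ is small. Put $\rho=\epsilon^{1/A}$, and let $g=g(f)$ attain $\omega_F(f,\epsilon)$. Let $\Omega$ be the event that $(f,g)$ satisfies \eqref{spreadpair}. By Lemma \ref{spread} it has probability at most $3\rho$.

On $\Omega$ put $b=0$. Off $\Omega$ put $b=f-\lambda g$, where $\lambda$ is unimodular and $\nu(|b|>\rho)\le\frac12+\kappa$. The map $h\mapsto\nu(|h|>\rho)$ is lower semicontinuous, so $\lambda$ can be chosen measurably. Lemma \ref{sparse} applies to $b$. Hence
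\[
\omega_F(\epsilon)\le\E\|b\|+\E\big[(2\|f\|+1)1_\Omega\big]\le C\exp\big(-c\sqrt{\log(1/\rho)}\big)+3\sqrt{3\rho},
\]
which is the assertion.
\end{proof}

The next example shows both the reach and the limits of the hypothesis.

\begin{example}
Let $H$ consist of the functions on $\mathbb Z_p$ supported on a set $E$ with $n$ elements, and let $F$ give their normalized Fourier coefficients. Then $\cB$ and $\cC$ are convolution operators, and
\[
1-\gamma=\max_{t\ne0}\frac{|E\cap(E+t)|}n,\qquad\sigma=\max_t\frac{|E\cap(t-E)|}n .
\]
For a random set $E$ of density $\delta$, both numbers tend to $\delta$ in probability as the prime $p$ grows. So Theorem \ref{complex} applies at every fixed redundancy $1/\delta>3$.

Now let $p\equiv3\pmod4$, and let $E$ consist of the nonzero squares and two further elements. The standard counts of sums and differences of squares show that $\gamma,\sigma\to1/2$. But there are only $p=2n-3$ measurements. By the constant rank theorem, the fiber through almost every signal has dimension at least three, so $\omega_F(0)>0$. Thus the factor $2$ in Theorem \ref{complex} cannot be replaced by a number smaller than $1$.
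\end{example}

\section{Tensor Product Hilbert Spaces}

Let $F_i$ be a Parseval continuous frame for $H_i$ with respect to $(X_i,\mu_i)$, for $1\le i\le k$. Then $F=F_1\otimes\dots\otimes F_k$ is a Parseval continuous frame for $H_1\otimes\dots\otimes H_k$ with respect to the product measure. Its spectral quantities are determined by those of the factors.

\begin{lemma}\label{product}
We have $\gamma(F)=\min_i\gamma(F_i)$ and $\sigma(F)=\prod_i\sigma(F_i)$.
\end{lemma}

\begin{proof}
The measure $\nu$ and both kernels factor. So $\cB=\bigotimes_i\cB_i$ and $\cC=\bigotimes_i\cC_i$, and the second formula follows. Each $\cB_i$ is a positive contraction which fixes the constants. Hence the largest eigenvalue of $\cB$ on $1^\perp$ is obtained by taking the constant function in all factors but one.
\end{proof}

In particular, the bound of Theorem \ref{real} passes without loss to products of any number of real frames. In the complex case, additional factors reduce $\sigma$. This gives the counterpart of \cite[Theorem 5.2]{FKAE} for typical signals.

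\begin{theorem}\label{tensor}
Let $F$ be a Parseval continuous frame for a real or complex Hilbert space of finite dimension $n\ge2$. The following are equivalent.
\begin{itemize}
\item[(a)] $F$ is not orthogonally partitionable and, if $\K=\C$, not essentially real.
\item[(b)] For some $k_0$, the family $\{F^{\otimes k}:k\ge k_0\}$ is uniformly stable on average.
\item[(c)] For some $k\ge1$, the frame $F^{\otimes k}$ does almost everywhere phase retrieval.
\end{itemize}
When these hold, one can take $k_0=1$ in the real case. In the complex case one can take any $k_0$ with $2\sigma(F)^{k_0}<\gamma(F)$.
\end{theorem}

\begin{proof}
$(a)\Rightarrow(b)$ By Lemmas \ref{degenerate} and \ref{product}, $\gamma(F^{\otimes k})=\gamma(F)>0$ for all $k$. In the real case we apply Theorem \ref{real}. In the complex case $\sigma(F)<1$, so $k_0$ as in the statement exists. Theorem \ref{complex} then applies for all $k\ge k_0$, with $16\kappa=\gamma(F)-2\sigma(F)^{k_0}$.

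$(b)\Rightarrow(c)$ This follows from the monotonicity of $\omega$ in $\epsilon$.

$(c)\Rightarrow(a)$ If $F$ is orthogonally partitionable, so is $F^{\otimes k}$. Proposition \ref{necessary} then gives $\omega_{F^{\otimes k}}(0)>0$. If $F$ is essentially real, so is $F^{\otimes k}$. In the corresponding basis, $f$ and its coordinatewise conjugate have the same magnitudes. They are linearly independent for almost every $f$, since the dimension is at least two.
\end{proof}

We end with a frame for which the difference between all signals and typical signals already appears in the third power.

\begin{example}
Let $n\ge17$ be odd. Let $F$ be the union of the standard basis and the Fourier basis of $\C^n$, multiplied by $2^{-1/2}$. The two chirps $j\mapsto e^{\pm2\pi ij^2/n}$ have the same magnitudes. So neither $F$ nor any of its tensor powers does phase retrieval. Here
\[
\cB=\frac12\begin{pmatrix}I&P\\P&I\end{pmatrix},\qquad
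\cC=\frac12\begin{pmatrix}I&n^{-1/2}U\\n^{-1/2}U^*&I\end{pmatrix},
\]
where $P$ is the projection onto the constants and $U$ is unitary. Thus $\gamma(F)=1/2$ and $\sigma(F)=(1+n^{-1/2})/2$, and $\gamma(F)-2\sigma(F)^3\ge1/50$. By Lemma \ref{product} and Theorem \ref{complex}, the frames $F^{\otimes k}$ with $k\ge3$ are uniformly stable on average, with constants independent of both $n$ and $k$.
\end{example}

\end{document}
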